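# Outwitting the Devil: How Many Neurons It Takes to Emulate a Network After Random Damage

Claude

*Autonomous unpublished manuscript*

## Abstract

A "devil" severs the links of a recurrent threshold network independently and permanently, sparing each with probability $p$. The designer knows $p$ but not which links survive. For $p\ge 1/\log n$, we show that the number of neurons needed to emulate an arbitrary $n$-neuron network of in-degree $d$ under such damage is, up to absolute constant factors,
$$n\max\{1,(d/pn)^{2/3}\}.$$
With probability tending to one, the emulation is exact for every initial state and for all time. It uses synchronous updates, asymmetric weights, and serial input and output. The slowdown is polynomial when the emulated weights and thresholds are integers of modulus at most $n2^d$, and $n^{O(\log n)}$ when they are arbitrary reals. The lower bound holds even for a designer who is shown the damage.

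## 1 ON PUTTING A PRICE ON THE FOLK THEOREM

Neural networks are widely believed to go on computing after much of their wiring is lost. Biswas and Venkatesh (1991) recorded this belief as a folk theorem, introduced a devil who cuts links at random, and established graceful degradation for the outer-product associative memory. The belief, however, concerns computation in general. Since particular networks can be fragile, the general question is one of cost.

> *How many neurons are needed to do, after the devil's visit, whatever an intact network of $n$ neurons can do?*

The classical defence is replication (von Neumann, 1956; for neural networks see Phatak and Koren, 1995, and Norton, 2026). For $p\le1/2$ it takes of the order of $(\log n)/p$ copies of each neuron merely to leave every copy connected. Neurons with many inputs and small margins need more.

Constant redundancy is known in other settings. Taylor (1968) and Gács (2001) obtain it for storage under sufficiently rare transient faults. Permanent faults can be located and avoided (Leighton and Leiserson, 1985; Chlebus, Gąsieniec, and Pelc, 2003). But avoiding faults here, say by storing bits in those neurons whose self-links survive, wastes all but a fraction $p$ of the network. It also does nothing to restore a weighted sum most of whose terms are missing.

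This paper determines the cost up to absolute constants, when $p\ge1/\log n$ and the emulator may be slow and communicate serially. For every fixed $p$, linearly many neurons suffice for every network. If the in-degree is at most $pn$, the overhead does not even depend on $p$. For fully interconnected networks it is of order $p^{-2/3}$. We know of no earlier linear bound for arbitrary threshold networks.

The construction uses the fact that permanent damage can be measured from within. A vanishing fraction of the neurons is protected by replication and performs experiments on the rest. It learns to keep a constant number of bits per neuron in a randomly wired delay line. It also learns to read the digits of the surviving weights.

**Notation** We write $\mathbb B=\{-1,1\}$ and $[k]=\{1,\dots,k\}$, and set $\operatorname{sgn}0=1$. Logarithms are natural unless a base is shown. Implied constants are absolute, and we make no attempt to optimise them. We often use the Chernoff bound that a binomial variable of mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

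## 2 RECURRENT NETWORKS

### 2.1 THE DEVIL

A network has real weights $w_{ij}$ and thresholds $\theta_i$. At each step all neurons are updated by
$$x_i'=\operatorname{sgn}\Big(\sum_j \xi_{ij}w_{ij}x_j-\theta_i\Big).$$
The argument of the sign is the *field* of neuron $i$. A neuron is *on* in state $1$ and *off* in state $-1$. The *in-degree* of the network is the largest number of nonzero weights entering a neuron.

In the intact network every $\xi_{ij}$ is $1$. In the damaged network the $\xi_{ij}$ are independent, equal to $1$ with probability $p$ and to $0$ otherwise. They are drawn once, after the network is designed and before it is started.

### 2.2 EMULATION

A *transducer* maps sequences $a_1,a_2,\dots$ in $\mathbb B$ to sequences $y_1,y_2,\dots$ in $\mathbb B$, with $y_t$ depending only on $a_1,\dots,a_t$.

**Definition 2.1** Consider a network with one input neuron, one output neuron, and a prescribed initial state. Divide time into intervals of $T$ steps, and clamp the input neuron to $a_t$ during interval $t$. The network *realises* a transducer with *delay* $T$ if, for every input sequence and every $t$, the output neuron is in state $y_t$ at the end of interval $t$. It does so *$p$-robustly* if the damaged network has this property with probability at least $1/2$.

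Links at the input and output neurons are exposed to the devil like all others.

Let $F:\mathbb B^n\to\mathbb B^n$ be the update map of an intact network. Its *trajectory transducer* first reads $n$ bits, forming a state $\mathbf x$, while emitting $-1$. It then emits $F(\mathbf x),F^2(\mathbf x),\dots$ bit by bit, forever.

**Definition 2.2** The *emulation cost* $\Sigma(n,d,p)$ is the least $N$ for which there is a delay $T$ with the following property: the trajectory transducer of every $n$-neuron network of in-degree at most $d$ is $p$-robustly realised with delay $T$ by some network of $N$ neurons.

### 2.3 MACHINES

Fix a universal Turing machine with linear space overhead and polynomial time overhead. An *$(S,A,\tau)$-machine* is this machine supplied with a read-only tape of at most $A$ bits, holding a program and data. It uses at most $S$ bits of initially blank work tape, and answers each input bit with an output bit within $\tau$ steps. It thus defines a transducer.

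## 3 THE PRICE OF ROBUSTNESS

**Theorem 3.1** *For $n$ sufficiently large, $1\le d\le n$, and $1/\log n\le p\le1$,*
$$\Sigma(n,d,p)=\Theta\Big(n\max\big\{1,(d/pn)^{2/3}\big\}\Big).$$
*The upper bound is attained with success probability at least $1-1/n$ and delay $n^{O(\log n)}$. If the emulated weights and thresholds are integers of modulus at most $n2^d$, the delay is $n^{O(1)}$. The lower bound already holds for this subclass.*

This follows from two theorems which measure the resources left in a damaged network.

**Theorem 3.2** *There is an absolute constant $c>0$ such that the following holds for large $N$. Let $1/\log N\le p\le1$, $\log N\le\beta\le pN$, and $\tau\le2^{\sqrt N}$. For every $(N,\,cpN^2\beta,\,\tau)$-machine there is a network of $O(N)$ neurons, with integer weights and thresholds of $O(\beta)$ bits, which after damage realises its transducer with probability at least $1-1/N$. The delay is at most $\tau N^{O(1)}$ and depends only on $N,p,\beta,\tau$.*

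**Theorem 3.3** *Let $pN\ge1$ and fix a delay. Networks of $N$ neurons $p$-robustly realise at most $2^{O(p^2N^3)}$ transducers. With $\beta$-bit integer weights and thresholds they realise at most $2^{O(pN^2\beta)}$. Both bounds hold even if the network may be chosen after the damage is known.*

REMARKS: In this range of $p$, a damaged network offers a working memory of order $N$ bits, as an intact one does. It also offers a permanent memory of order $\min\{\beta,pN\}$ bits per surviving link. Ignorance of the damage costs only a constant factor in either resource. Transient faults, real-time emulation, and smaller $p$ are not addressed.

For a nonempty set of memories in $\mathbb B^n$, a *recall transducer* reads an $n$-bit probe and then emits a memory nearest to it in Hamming distance.

**Corollary 3.4** *Let $p\ge1/\log n$, and let $K$ be a sufficiently large absolute constant. Let $m$ be the largest integer such that every set of at most $m$ memories has a recall transducer $p$-robustly realised by $Kn$ neurons, with a common delay. Then $m=\Theta(p^2n^2)$. With weights and thresholds of $K\log n$ bits, $m=\Theta(pn\log n)$. Polynomial delay suffices in both cases.*

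The outer-product capacity found by Biswas and Venkatesh is of order $pn/\log n$. Their recall takes one parallel step and uses no auxiliary neurons, so the corollary shows what is gained by giving up these features.

Sections 4–6 build the network of Theorem 3.2, and Section 7 completes the proofs.

## 4 THE CONTROLLER

Some weights will be chosen at random. *With high probability* means with probability $1-O(N^{-2})$ over these choices and the devil's. By averaging, our choices can be fixed at the end.

In particular, we may delete links at random ourselves and so lower $p$ to $1/\max\{2,\lceil1/p\rceil\}$. We therefore assume that $1/p$ is an integer between $2$ and $2\log N$, and that $\beta\le2pN$. Put
$$\eta=N^{-1/10},\qquad R=\lceil N^{1/4}\rceil/p,\qquad \ell=\lfloor\tfrac14\log_2N\rfloor,\qquad Q=2^\ell .$$

A *controller* consists of $O(\sqrt N)$ *cells* with values in $\{0,1\}$ and a prescribed initial state. Once per *tick*, meaning two steps, each cell is updated by a Boolean function of boundedly many arguments. The arguments are cells or *watched* neurons, and a watched neuron is seen with a fixed lag.

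A controller can contain feedforward circuits which, with path lengths equalised, accept a new input every tick. It can also contain a bounded number of fixed Turing machines with tapes of length $O(\sqrt N)$, since each tape square is updated from its neighbours.

**Lemma 4.1** *A controller can be built from $o(N)$ neurons so that, with high probability, it never errs. Moreover, any neuron can be given a "line" of any strength $w$ from any cell. When the cell has value $z$, the line adds $wz$ to the field, with an error of modulus at most $\eta|w|$ which depends only on $z$ and the damage.*

PROOF: We use replication. A *bundle* is a set of $R$ neurons, all on to represent $1$ or all off to represent $0$. To form a line, give the $R$ links from a bundle to the target neuron the weight $w/(2pR)$, and lower the target's threshold by $w/2$.

The number of surviving links is within $(1\pm\eta)pR$, except with probability $2e^{-\eta^2pR/3}$. There are polynomially many lines, so with high probability all have the stated accuracy. A neuron can then evaluate exactly any threshold gate with boundedly many bundles as inputs, bounded integer weights, and a half-integer threshold. Giving the same gate to every neuron of a bundle keeps that bundle unanimous.

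One bundle negates itself at each step and serves as a clock. Each cell has its own bundle, and one further bundle for each assignment to its arguments. The latter computes the conjunction of that assignment and the clock. The cell's gate has threshold $1/2$ and weight $1$ on itself. It has weight $2$ or $-2$ on each conjunction, according as the assignment calls for the value $1$ or $0$. The cell is thus updated at every second step and holds its value in between.

To watch a neuron, link it with weight $1$ to $R$ relay neurons of threshold $1/2$, initially off. Relays whose link survives copy the neuron, and the others stay off. Link all the relays with weight $1$ to each neuron of a bundle. With high probability, the sum received by each such neuron is

- at most $-(1-\eta)pR$ when the watched neuron was off;
- at least $-(1+\eta)pR+2(1-\eta)p^2R$ when it was on.

Since $\eta=o(p)$, the threshold $-pR+p^2R$ separates these cases. Altogether we have used $O(R\sqrt N)=o(N)$ neurons. ∎

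## 5 DELAY LINES

We next obtain a working memory whose efficiency does not depend on $p$. A *delay line* is a feedforward chain of layers, each of width $b=8192\lceil\log N\rceil$. Consecutive layers are completely connected by independent standard Gaussian weights, and the thresholds are zero.

Such layers scramble their input but magnify small Hamming distances (Amari, 1974). Damage does not destroy this property.

**Lemma 5.1** *Choose $Q$ independent uniform codewords in $\mathbb B^b$. With high probability, a damaged delay line of $O(N/\log N)$ layers maps them to distinct outputs. This remains true with the weights rounded to $O(\log N)$ bits.*

PROOF: Suppose two states of a layer differ in at least $b/64$ places. Consider a neuron of the next layer with $s$ surviving links, of which $s'$ come from these places. Since $pb\ge4096$, Chebyshev's inequality shows that $s\le2pb$ and $s'\ge pb/128$ with probability at least $0.9$.

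Restricted to the surviving links, the two states make an angle $2\arcsin\sqrt{s'/s}$. A Gaussian hyperplane separates them with probability equal to this angle divided by $\pi$. The neuron therefore distinguishes them with probability at least
$$0.9\cdot\frac2\pi\cdot\frac1{16}>\frac1{32}.$$
Given the earlier layers, these events are independent across neurons. Hence the new distance is below $b/64$ with probability at most $e^{-b/256}\le N^{-32}$. The same bound holds for the distance between two of the random codewords. A union bound over pairs and layers proves the first claim.

The codewords produce at most $N^2$ fields. Each is either zero for want of links, or conditionally Gaussian with variance at least $1$. With high probability all fields of the second kind exceed $N^{-4}$ in modulus, and all weights have modulus below $N$. Truncating the weights at $\pm N$ and rounding them to multiples of $N^{-5}$ then changes none of these signs. ∎

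As in reservoir computing (Maass, Natschläger, and Markram, 2002), only the readout of this random medium need be learned. Here the network learns it unaided.

**Proposition 5.2** *For any $S=O(N)$, a further $O(N)$ neurons provide the controller, with high probability, with $S$ bits of error-free read-write memory. Initialisation and each access take $N^{O(1)}$ ticks.*

PROOF: Index the codewords by $\ell$-bit *symbols*. Form a loop from four parts, in this order:

1. a register of $\ell$ cells;
2. a circuit which converts the symbol in the register into its codeword;
3. a delay line whose first layer copies that codeword and whose last layer is watched;
4. a circuit which compares the watched word with a table of $Q$ words and returns the index of the first match, or zero if there is none, to the register.

The circuits accept one word per tick. Together with the table they occupy $Q(\log N)^{O(1)}$ cells.

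To initialise, the controller holds each symbol in the register until it has traversed the line, and records the output in the table. By Lemma 5.1 the entries are distinct. From then on, every symbol returns to the register unchanged after a fixed number $L$ of ticks. The loop thus carries $L$ independent slots of $\ell$ bits.

Adding two layers increases $L$ by one. We may therefore arrange that $L=r(r+1)-1$ for an integer $r$, with $S/\ell\le L=\Theta(N/\log N)$. The line has at most $2Lb=O(N)$ neurons.

For access, circulate one token in each of two rings, of $r$ and $r+1$ cells. Both tokens are at their starting points once every $L+1$ ticks, so successive coincidences find successive slots in the register. A Turing machine counts coincidences modulo $L$. Before the desired one it raises a flag, which causes the register to be copied or overwritten at that coincidence. ∎

## 6 READING THE SURVIVING WEIGHTS

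The read-only tape will be stored in the digits of weights, an idea used for intact analogue networks by Siegelmann and Sontag (1994). Our neurons reveal only the sign of their field, and damage adds to each field an unknown offset far larger than the digits sought. We shall first cancel the offset, and then compare the unknown weight with known ones.

Let $\lambda$ be a large absolute integer constant, and $\lambda'$ a constant large in terms of $\lambda$. Put
$$k=\lambda/p,\qquad J=\lceil\lambda'\log N\rceil,\qquad G=32\lceil\log N\rceil/p,\qquad D=\lfloor\beta/\log N\rfloor .$$
Note that $DJk$ and $DG$ are $O(N)$, and that $G\le Q$.

### 6.1 SWITCHES, THERMOMETERS, AND LATCHES

Arrange $O(N)$ neurons in a square array, with one controller cell for each row and each column. If every neuron computes the conjunction of its row and column cells, the controller can turn on any one neuron, or none. We call this a family of *switches*.

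A *thermometer* is an ordered array of $4N$ neurons of which the controller can turn on any initial segment. To end the segment at position $(i_0,j_0)$, let neuron $(i,j)$ take the majority of three cells which indicate $i<i_0$, $i\le i_0$, and $j\le j_0$. Switches and thermometers are exact by Lemma 4.1.

A *latch* consists of $k$ neurons of threshold $-\lambda$, served by $k$ further neurons called its *setters*. Each latch neuron has links of weight $1$ from all $2k$ of these neurons. It also has a line of strength $-4k$ from a global reset cell. The setters of a latch all compute the same row-column conjunction, so the controller can turn on the setters of one latch at a time.

**Lemma 6.1** *Assume the conclusions of Lemma 4.1. Whatever the damage to its links of weight $1$, each latch has resting states $\mathbf x^0\le\mathbf x^1$ with the following property. In polynomial time the controller can put any chosen set of latches in their states $\mathbf x^1$, and all others in their states $\mathbf x^0$.*

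*Moreover, each latch has an event of probability at least $1/2$, depending only on its own links of weight $1$, on which $\mathbf x^0$ and $\mathbf x^1$ differ in at least $0.8k$ places.*

PROOF: The reset turns every latch neuron off. Once it is released, the update of a latch is monotone in the latch's state and in the common state $\sigma\in\mathbb B$ of its setters.

With $\sigma=-1$, the state increases within $k$ steps to a fixed point $\mathbf x^0$. If $\sigma$ is then held at $1$, it increases to another fixed point. When $\sigma$ returns to $-1$, it decreases to a fixed point $\mathbf x^1\ge\mathbf x^0$. Thus the controller resets and then pulses the chosen latches in turn, allowing more than $k$ steps for each phase.

Let $\bar x$ be the average coordinate of a latch state $\mathbf x$. With the reset off, and apart from a line error $O(\eta k)=o(1)$, each field has mean $\lambda(\bar x+\sigma+1)$ and variance at most $2\lambda$. Call the latch *sound* if, for every $\mathbf x$ and $\sigma$, at most $k/10$ of these fields deviate from the mean by $\lambda/2$ or more. By Chebyshev's inequality and independence, it is unsound with probability at most
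$$2^{k+1}\,2^k\,(8/\lambda)^{k/10}\le\tfrac12 .$$
In a sound latch, $\sigma=-1$ preserves each of the conditions $\bar x\le-0.8$ and $\bar x\ge0.8$, while $\sigma=1$ produces the second. So $\mathbf x^0$ satisfies the first and $\mathbf x^1$ the second. ∎

### 6.2 READERS

There are $N$ *reader* neurons, arranged in an array. Each has threshold $8N$ and lines of strength $4N$ from its row and column cells. It is *selected* when both cells are $1$. The readers share four further sources of input.

a) *A thermometer*, linked with weights $1/2$.

b) *Two banks of latches.* Each bank has $J$ latches at each *level* $s\in[D]$. The $k$ neurons of a latch at level $s$ are linked to a reader with the common weight $vN^{-s}/2$. Here $v$ is a uniform random integer in $[-2N,2N]$, chosen independently for each reader and latch.

c) *Nudges.* This family of switches contains, for each level $s$ and each sign, a group of $G$ switches linked with weight $\pm N^{-s}/4$.

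d) *Keys.* This is another family of switches. A key is linked to a reader with weight $\frac12\sum_{s=1}^Dc_sN^{-s}$, with *digits* $c_s\in[Q]$. For each $a\in[Q]$ there is a group of $G$ *reference keys*, all of whose digits equal $a$. There are also $\lfloor N/G\rfloor$ groups of $G$ *data keys*, whose digits we choose separately for each reader.

Finally, the controller watches $G$ *sensor* neurons of threshold zero. Each has links of weight $1$ from all the readers and from a second thermometer. The whole arrangement uses $O(N)$ neurons.

By Chernoff's bound, the following hold with high probability:

- each reader retains at least $pG/2$ links from every group of keys or nudges;
- each reader and each sensor retains at least $3pN$ links from its thermometer;
- each sensor retains at most $2pN$ links from readers;
- each reader retains a link to some sensor.

A *setting* of one level of one bank is a choice of the latches to be put in state $\mathbf x^1$. Relative to the empty setting, a setting at level $s$ changes a reader's field by an integer multiple of $N^{-s}$. We call that integer its *shift*.

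The next lemma is a discrete form of Lueker's (1998) theorem on random subset sums, which Pensia et al. (2020) applied to deliberately pruned networks.

**Lemma 6.2** *With high probability, for every reader, bank, and level, each integer in $[-N,N]$ is the shift of some setting.*

PROOF: Fix the reader, bank, and level. A latch contributes $\nu v$ to the shift, where $\nu$ counts the surviving links to the reader from places where $\mathbf x^0$ and $\mathbf x^1$ differ. Condition on the damage to the controller and its lines. By Lemma 6.1 and $p\le1/2$, the latches have $\nu=1$ independently, each with probability at least
$$\tfrac12(0.8kp)(1-p)^k\ge0.4\,\lambda\,4^{-\lambda}=:\gamma .$$
These events are independent of the integers $v$.

Let $I$ be the set of integers in $[-N,N]$. Start with $E=\{0\}$ and examine the latches in turn. Whenever $\nu=1$, replace $E$ by $E\cup((E+v)\cap I)$. Every member of $E$ is a shift.

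Let $\alpha=|E|/|I|$, and use primes for values after a replacement. Each point of $I\setminus E$ is acquired with probability $|E|/(4N+1)\ge\alpha/2$. Hence $\mathbf E(\alpha'-\alpha)\ge\alpha(1-\alpha)/2$. Also $\alpha'\le2\alpha$. For $\phi=1/\alpha-1$ we obtain
$$\mathbf E(\phi-\phi')=\mathbf E\,\frac{\alpha'-\alpha}{\alpha\alpha'}\ge\frac{1-\alpha}{4\alpha}=\frac\phi4 .$$
Initially $\phi=2N$, and $\phi\ge1/(2N)$ unless $E=I$. So after all $J$ latches,
$$\mathbf P\{E\ne I\}\le4N^2(1-\gamma/4)^J\le N^{-4}$$
for $\lambda'$ large. Now sum over the $2ND$ choices of reader, bank, and level. ∎

### 6.3 THE MEASUREMENT

**Proposition 6.3** *Any string of $cpN^2\beta$ bits can be stored in the data keys so that, with high probability, the controller can retrieve any of its bits in $N^{O(1)}$ ticks, using $O(N)$ bits of working memory.*

PROOF: Assume all the events above. The controller keeps the desired latch settings in $2DJ=O(N)$ bits of working memory, and changes them by reloading all the latches. After any change it waits for the latches, readers, and sensors to settle. Fix a reader.

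*Step 1: observing the reader.* The weights entering a reader from sources (b)–(d) have total modulus $O(Jk+Q)=O(N^{1/4})$. The thermometer contributes at most $2N$. An unselected reader therefore has field at most $-2N+o(N)$, and is off.

With no reader selected, advance the sensors' thermometer. A given sensor's field rises from a negative to a positive value in steps of $0$ or $2$. Return to the last position at which that sensor is off, so that its field lies in $[-2,0)$. Now select our reader. The sensor comes on exactly when the reader is on and their link survives. Trying every sensor reveals the state of the selected reader. From now on, "the field" means this reader's field when selected.

*Step 2: testing a window.* Let $W_s=[-N^{-s}/2,\,N^{-s}/2)$. A nudge at level $s$ changes the field by $\pm N^{-s}/2$ if its link survives, and by zero otherwise. Both signs are available. Hence the field lies in $W_s$ exactly when some single nudge at level $s$ changes the reader's state. The controller can test this.

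*Step 3: cancelling the offset.* Begin with all keys off and all settings empty. Apart from the thermometer's contribution, the field is $O(\eta N+N^{1/4})=o(pN)$. Advancing the readers' thermometer therefore carries it across zero, in steps of $0$ or $1$. Fix this thermometer at the last position where the reader is off. The field is now in $[-1,0)$.

For $s=1,\dots,D$ in turn, search for a setting of level $s$ of the first bank which brings the field into $W_s$, and keep it. Before stage $s$ the field has modulus at most $N^{1-s}$, so Lemma 6.2 supplies such a setting. At the end the field is some $e\in W_D$.

*Step 4: cancelling a key.* Keep the first bank as it is, empty the second, and turn on one key. The field becomes
$$e+\sum_{s=1}^Dc_sN^{-s},$$
where we take all $c_s$ to be zero if the key's link is severed. Order the settings of each level, with the empty setting first. For $s=1,\dots,D$ in turn, keep the first setting of level $s$ of the second bank which brings the field into $W_s$.

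We claim that this setting has shift $-c_s$. Suppose the earlier digits have been cancelled. The field is then $c_sN^{-s}+e_s$, where
$$e_s=e+\sum_{t>s}c_tN^{-t}.$$
We have $e_D=e\in W_D$. For $s<D$ we have $|e_s|\le(2Q+1)N^{-s-1}$, so again $e_s\in W_s$. As $W_s$ is half-open of length $N^{-s}$, the only integer shift which passes the test is $-c_s$. It is available by Lemma 6.2, which proves the claim.

The setting kept at level $s$ is thus the first one of shift $-c_s$. For our reader and this level, it depends only on the digit $c_s$, and different digits give different settings.

*Step 5: identifying a digit.* To read digit $s$ of a data key, run Step 4 and note the setting at level $s$. If it is empty, the link has been severed. Otherwise run Step 4 on the reference keys until the same setting appears at level $s$. Every reference group has a surviving link, so a match occurs and identifies the digit.

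*Step 6: correcting erasures.* Identify $[Q]$ with the finite field of order $Q$. For each reader, data group, and level, let the $G$ digits be the values at $G$ fixed points of a polynomial of degree less than $pG/2$. This is a Reed–Solomon code. At least $pG/2$ values can be read, so interpolation recovers the coefficients. The number of bits stored is
$$N\cdot\lfloor N/G\rfloor\cdot D\cdot\frac{pG}2\cdot\ell\ \ge\ cpN^2\beta .$$

Each search involves at most $2^J=N^{O(1)}$ settings, so the whole procedure takes polynomial time. ∎

## 7 ASSEMBLY AND CONVERSE

PROOF OF THEOREM 3.2: The controller runs the universal machine. Proposition 6.3 supplies its read-only tape. Proposition 5.2 supplies its work tape and the working memory needed for reading. Initialisation and each simulated step take $N^{O(1)}$ ticks.

A separate Turing machine cycles through a binary counter of $O(\log\tau+\log N)$ digits. Choose its length so that one period allows time for initialisation and $\tau$ simulated steps, and take this period as the delay. Shortly after each period begins, the controller samples the watched input neuron. It then computes the answer and writes it in a cell which the output neuron copies.

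The events assumed in Sections 4–6 concern only the weights and the damage. They hold together with probability $1-O(N^{-2})$, and then the network is correct for all inputs and all time. After rescaling each neuron separately, weights and thresholds are integers of $O(D\log N)=O(\beta)$ bits at the readers and of $O(\log N)$ bits elsewhere. ∎

PROOF OF THEOREM 3.3: Number the input and output neurons $1$ and $2$. Let $d_i=\sum_j\xi_{ij}$, so that $\mathbf E(d_i+1)^2\le(pN+2)^2$. By Markov's inequality, with probability at least $3/4$,
$$\sum_i(d_i+1)^2\le4N(pN+2)^2.\tag{1}$$
Take any finite family of transducers, each realisable on the surviving graph with probability at least $1/2$. By averaging, some one graph satisfying (1) supports realisations of at least a quarter of the family.

There are at most $2^{(d+1)^2}$ threshold functions of $d$ binary variables (Cover, 1965), and there are $2^N$ initial states. That graph therefore supports at most $2^{N+4N(pN+2)^2}$ transducers, which gives the first bound.

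By (1) and the Cauchy–Schwarz inequality, the graph carries at most $2N(pN+2)$ weights and thresholds. Counting their $\beta$-bit values gives the second bound. ∎

PROOF OF THEOREM 3.1: *Upper bound.* We first describe the emulated network by $A=O(nd(d+\log n))$ bits. Lists of neighbours take $O(nd\log n)$ bits. Integer weights and thresholds of modulus at most $n2^d$ can be listed directly. The map $F$ is then computable in polynomial time and $O(n)$ space.

For real weights, let $f$ be the function computed by one neuron from its $d$ inputs, and write $\mathbf X=(\mathbf x,1)$. The polyhedron
$$\{\mathbf w:\ f(\mathbf x)\,\mathbf w\cdot\mathbf X\ge1\ \text{ for all }\mathbf x\in\mathbb B^d\}$$
is nonempty, as one sees by perturbing the threshold and rescaling. It contains no line, because the vectors $\mathbf X$ span $\mathbb R^{d+1}$. So it has a vertex $\mathbf M^{-1}\mathbf 1$, where $\mathbf M$ is a nonsingular matrix of order $d+1$ with entries in $\mathbb B$. Then
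$$f(\mathbf x)=\operatorname{sgn}\big(\mathbf X^{\mathsf T}\mathbf M^{-1}\mathbf 1\big)=-\operatorname{sgn}\det\mathbf M\cdot\operatorname{sgn}\det\begin{pmatrix}\mathbf M&\mathbf 1\\ \mathbf X^{\mathsf T}&0\end{pmatrix}.$$
We store $\mathbf M$ in $(d+1)^2$ bits. Determinants of matrices of order $O(n)$ with entries in $\{0,\pm1\}$ are computable in $O(\log^2n)$ space, and hence in time $n^{O(\log n)}$ (Berkowitz, 1984; Borodin, 1977).

In either case the trajectory transducer is that of an $(O(n),A,\tau)$-machine, with $\tau$ polynomial or $n^{O(\log n)}$ respectively. Let $N$ be a large constant multiple of $n\max\{1,(d/pn)^{2/3}\}$, and let $\beta=pN$. Then $cpN^2\beta$ is a large multiple of $\max\{p^2n^3,nd^2\}$. This exceeds $A$, because $nd\log n\le nd^2+n\log^2n$ and $p\ge1/\log n$. Theorem 3.2 now applies.

*Lower bound.* An emulator of the identity map must distinguish all $2^n$ inputs once it has read them. Hence $N\ge n$.

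For $d\ge2$ put $r=\lfloor d/2\rfloor$. In $\{0,1\}$-valued variables, consider the threshold conditions
$$\sum_{j=1}^rc_jx_j\ \ge\ \sum_{j=1}^r2^{j-1}y_j,\qquad c_j\in\{0,\dots,2^r-1\}.$$
Setting a single $x_j$ to $1$ and varying $\mathbf y$ determines $c_j$, so these define $2^{r^2}$ distinct functions. In $\mathbb B$-valued variables they have integer weights and thresholds of modulus at most $n2^d$.

Choosing one such function for each neuron gives $2^{nr^2}$ distinct trajectory transducers. Theorem 3.3 forces $p^2N^3=\Omega(nd^2)$, that is, $N=\Omega\big(n(d/pn)^{2/3}\big)$. Neither part of the argument is affected by knowledge of the damage. ∎

PROOF OF COROLLARY 3.4: Exhaustive search among polynomially many memories needs $O(mn)$ read-only bits, $O(n)$ work bits, and polynomial time. Apply Theorem 3.2 with $N=\Theta(n)$, taking $\beta=pN$ or $\beta=\log N$.

Conversely, a recall transducer determines its set of memories. For $m\le2^{n/2}$ there are $\binom{2^n}{m}\ge2^{mn/2}$ sets of size $m$. Theorem 3.3 gives $mn=O(p^2n^3)$ and $mn=O(pn^2\log n)$ respectively. Larger $m$ is then excluded too, since all smaller sets must also be handled. ∎
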